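\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\Lm}{\Lambda_{\mathrm{mar}}}
\newcommand{\Lc}{\Lambda_{\mathrm{cop}}}
\newcommand{\Lp}{\Lambda^{+}_{\mathrm{cop}}}

\title{\textbf{Copula Classifiers: Exact Minimax Rates, Adaptation, and Unbounded Copula Densities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
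We determine the minimax excess risk of classification when each class has an unknown $r$-smooth copula density in dimension $d$ and unknown $s$-smooth marginals. Under a margin condition with exponent $\kappa\in[0,1]$, the risk is of exact order $n^{-(1+\kappa)/\Lambda}$, where $\Lambda=2+\kappa+(1+\kappa)\max(d/r,1/s)$. The copula densities may vanish or be unbounded, and the Gaussian, Student and Clayton families are covered for every $r$. We also find the exact rate for Sobolev copula densities that are bounded above and below. One rank-based classifier attains both rates with no logarithmic loss and without knowing $r$, $s$ or $\kappa$. Its upper bounds hold for all $\kappa\ge0$. These results strengthen the $n^{-r/(2r+d)}$ bound stated for the Deep Copula Classifier, and they show that the fast rate proposed for that classifier cannot hold uniformly over Sobolev balls.
\end{abstract}

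\section{Introduction}

A generative classifier estimates the distribution of the features in each class and then applies Bayes' rule. By the theorem of \citet{sklar}, each of these distributions splits into $d$ marginals and a copula. The split is useful because the two parts can have very different regularity. It also raises a quantitative question: how much does each part contribute to the classification error?

\citet{aich} study this question for their Deep Copula Classifier (DCC), which combines kernel estimates of the marginals with a neural copula density. Their Theorem~2 states an excess risk of $O_p(n^{-r/(2r+d)})$, up to logarithms. It is derived for bounded Lipschitz copula densities in $W_2^r$ with $d/2<r<2d$, twice differentiable light-tailed marginals, and class priors bounded below. Boundedness excludes most standard copulas, including the Gaussian copulas in their synthetic experiment. Under a margin condition and a lower bound on the feature density, they also state the rate $n^{-(1+\kappa)r/(2r+d)}$. They give no lower bound on the risk.

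We keep the copula model, change the way it is fitted, and obtain the following results.
\begin{enumerate}
\item \textbf{Oracle Inequality}: a finite-sample bound that assumes only that the class-conditional densities exist (Theorem~\ref{thm:oracle}).
\item \textbf{Exact Rate}: matching upper and lower bounds for all $r,s>0$ and $0\le\kappa\le1$, with no boundedness, positivity or class-balance condition (Theorem~\ref{thm:rate}).
\item \textbf{Effect of Positivity}: the exact rate for $W_q^r$ copula densities bounded above and below (Theorem~\ref{thm:positive}). Its copula term depends on $q$ whenever $\kappa>0$.
\item \textbf{Adaptation}: one classifier attains all these rates, given only an upper bound on $r$ and $s$.
\end{enumerate}

As an example, let $r=d$, $s\ge4$ and $\kappa=1$. The main theorem of \citet{aich} gives the exponent $1/3$, and their margin corollary gives $2/3$. The minimax exponent is $2/5$ in general, and it is $4/7$ for $W_2^r$ copula densities bounded above and below.

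Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:notation} fixes notation. The results are stated in Section~\ref{sec:theory}, and the classifier is specified in Section~\ref{sec:algorithm}. Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{app}.

\section{Related Work}\label{sec:related}

\subsection{Copula Estimation and Copula Classifiers}
Copula-based classifiers that predate DCC include those of \citet{elidan} and \citet{han}. For estimation of the copula density itself, \citet{autin} obtain adaptive wavelet rates, \citet{geenens} treat boundary singularities by a probit transformation, and \citet{nagler} obtain dimension-free rates for simplified vines. To our knowledge, the minimax classification risk has not been determined when both the copulas and the marginals are nonparametric.

\subsection{Classification Rates under a Margin Condition}
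The margin condition comes from \citet{mammen} and \citet{tsy04}. The closest general results are those of \citet{at}. For an $r$-H\"older regression function, they obtain the exponent $(1+\kappa)/(2+d/r)$ under a strong density assumption and $(1+\kappa)/(2+\kappa+d/r)$ without it. These results do not apply here, because a ratio of smooth densities need not be smooth where the densities are small.

Their Theorem~4.2 treats empirical risk minimization over a net of regression functions. For a class with $L^1(P_X)$ entropy of order $\varepsilon^{-\rho}$, it gives an upper bound with exponent $(1+\kappa)/(2+\kappa+(1+\kappa)\rho)$. The form of the exponent in our Theorem~\ref{thm:rate} is therefore theirs. We show that the copula model attains it with $\rho=\max(d/r,1/s)$, adaptively and with polynomially many comparisons instead of an exponentially large net. We also show that it cannot be improved, even for H\"older copula densities. Upper bounds for Besov regression functions appear in \citet{binev} and \citet{xu}. The latter paper leaves matching lower bounds open outside the H\"older case.

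\subsection{Estimation by Robust Tests}
Our fitting rule follows the testing approach of \citet{lecam} and \citet{birge}, with tests of the kind described by \citet{dl}. Piecewise polynomial density estimators are analyzed in total variation by \citet{chan}, and in Hellinger distance by \citet{compton}, who also use likelihood-ratio threshold sets. We need a loss that allows a relative and an additive error at the same time. It is a symmetric form of the hockey-stick divergence used in differential privacy. Our weighted smoothness condition follows the idea of \citet{dt}, and the margin-adaptive hold-out step is standard \citep{bbl}.

The two main technical steps are a logarithm-free oracle inequality in this loss (Lemma~\ref{lem:fit}) and a bound on the cost of ranks and estimated marginals that is valid for every copula density (Lemma~\ref{lem:cell}). We now set up the notation.

\section{Notation}\label{sec:notation}

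\paragraph{Basic objects.}
We observe $n\ge3$ independent copies of $(X,Y)\in\R^d\times\{1,\dots,K\}$, where $d,K\ge2$. Class $y$ has prior $\pi_y>0$, marginal distribution functions $F_{j|y}$, marginal densities $f_{j|y}$ and copula density $c_y$. Its density is
\[
p_y(x)=c_y\big(F_{1|y}(x_1),\dots,F_{d|y}(x_d)\big)\prod_{j=1}^d f_{j|y}(x_j).
\]

\paragraph{Decision rule and risks.}
Put $a_y=\pi_yp_y$ and $p_X=\sum_ya_y$, and let $a_{(1)}\ge a_{(2)}$ be the two largest of the $a_y$. The Bayes rule $Y^*$ maximizes $a_y$. The margin and the excess risk of a classifier $g$ are
\[
\Delta=\frac{a_{(1)}-a_{(2)}}{p_X},\qquad \Ex(g)=\int\big(a_{(1)}(x)-a_{g(x)}(x)\big)\,dx .
\]

\paragraph{Polynomials.}
Fix an integer $\ell\ge1$, which bounds the smoothness indices, and set $B=\ell+1$. ``Polynomial'' always means a polynomial of degree at most $\ell$ in each variable.

\paragraph{Discrepancy with tolerance $t$.}
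For real numbers $v,v'$ and integrable functions $g,g'$, let
\[
\delta_t(v,v')=\big(|v-v'|-t\max(|v|,|v'|)\big)_+,\qquad D_t(g,g')=\int\delta_t(g,g').
\]
Thus $D_t$ is the $L^1$ error that remains after a relative error $t$ has been forgiven.

\paragraph{Miscellaneous.}
Lebesgue measure is written $|\cdot|$, and $W_q^r$ is the Sobolev--Slobodeckij space. For $u\in[0,1]$ and an interval $I\subset[0,1]$, put $\varrho(u)=\min(u,1-u)$ and $\varrho(I)=\sup_{u\in I}\varrho(u)$. The positive constants $C$ and $c_*$ may change between occurrences. They depend only on $d$, $\ell$, $K$ and the parameters of the class under consideration.

\section{Theoretical Framework}\label{sec:theory}

\subsection{Smoothness of Copulas and Marginals}

\begin{definition}[Copula modulus]
Let $b\ge1$ and $h>0$. An interval $I\subset[0,1]$ is $(h,b)$-fine if $|I|\le h\varrho(I)^{1-1/b}$, and a box is $(h,b)$-fine if all its sides are. For $1\le q<\infty$, set
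\[
\omega_{q,b}(c,h)=\sup\Big(\sum_R\ \inf_{P}\|c-P\|_{L^q(R)}^q\Big)^{1/q}.
\]
The infimum is over polynomials. The supremum is over finite families of $(h,b)$-fine boxes $R$ with disjoint interiors.
\end{definition}

For $b>1$, fine boxes shrink near the boundary of the cube, which allows $c$ to be singular there. The definition and H\"older's inequality give $\omega_{1,B}\le\omega_{1,1}\le\omega_{q,1}$.

\begin{definition}[Marginal approximation error]\label{def:bins}
For an integer $M\ge2$, the knots $\mathrm{sign}(i)\{(1-|i|/M)^{-B}-1\}$, $|i|<M$, delimit $2M-2$ bounded bins. Let $\beta(f,M)$ be the $L^1(\R)$ distance from $f$ to the functions that are polynomial on each bin and zero outside the bins.
\end{definition}

\subsection{Regularity Conditions}

Let $0<r,s\le\ell$, $\kappa\ge0$, $1\le q<\infty$ and $L\ge1$. Each condition is required for all $y$ and $j$.
\begin{enumerate}
\item[\textbf{(1)}] \textbf{Densities.} The law of $X$ given $Y=y$ has a Lebesgue density.
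\item[\textbf{(2)}] \textbf{Copula smoothness.} $\omega_{1,B}(c_y,h)\le Lh^r$ for all $h>0$.
\item[\textbf{(3)}] \textbf{Marginal smoothness.} $\beta(f_{j|y},M)\le LM^{-s}$ for all $M\ge2$.
\item[\textbf{(4)}] \textbf{Margin.} $\Pbb(\Delta(X)\le t)\le Lt^\kappa$ for all $t>0$. This is no restriction when $\kappa=0$.
\item[\textbf{(5)}] \textbf{Positivity.} $\pi_y\ge1/L$, $\ 1/L\le c_y\le L$, and $\omega_{q,1}(c_y,h)\le Lh^r$ for all $h>0$.
\end{enumerate}
Let $\mathcal P$ be the class of laws satisfying (1)--(4), and let $\mathcal P_q^+$ be the subclass that also satisfies (5).

\begin{proposition}[Examples]\label{prop:examples}\leavevmode
\begin{enumerate}
\item[(a)] $\omega_{q,1}(c,h)\le C\|c\|_{W_q^r}h^r$. In particular, every copula density in $W_1^r\supset W_2^r$ satisfies (2) for some $L$.
\item[(b)] Nonsingular Gaussian and Student copulas, and Clayton copulas with positive parameter, satisfy (2) with $r=\ell$ for some $L$.
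\item[(c)] Compactly supported $s$-H\"older densities on $\R$ satisfy (3), with $L$ depending on the norm and the support. An $s'$-H\"older density with $s'\le\ell$ and sub-exponential tails satisfies (3) for every $s<s'$. Normal densities, and Student densities with at least one degree of freedom, satisfy (3) with $s=\ell$.
\end{enumerate}
\end{proposition}
\noindent\textit{The proof is in} Appendix~\ref{app:examples}.

\subsection{Consistency and Convergence}

Section~\ref{sec:algorithm} defines plug-in classifiers $\widehat Y_{t,m,M,b}$. Here $t\le t_0:=1/(720d)$ is a tolerance, $m\ge2$ and $M\ge2$ are the copula and marginal resolutions, and $b\in\{1,B\}$ is a grading exponent. The final classifier $\widehat Y_n$ selects these four parameters from the data. Its only tuning constant is $\ell$.

\begin{theorem}[Oracle Inequality and Consistency]\label{thm:oracle}
Under (1) alone, with $C$ depending only on $d$ and $\ell$,
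\[
\E\,\Ex(\widehat Y_{t,m,M,b})\le C\bigg[t\,\Pbb(\Delta\le Ct)+\frac{K(m^d+M)}{nt}
+\sum_y\pi_y\Big\{\omega_{1,b}\big(c_y,\tfrac{8b}m\big)+\sum_j\beta(f_{j|y},M)\Big\}\bigg].
\]
Moreover, $\E\,\Ex(\widehat Y_n)\to0$ for every law satisfying (1).
\end{theorem}
\noindent\textit{The proof is in} Appendix~\ref{app:oracle}.

\medskip
The rates are expressed through three numbers:
\[
\Lm=2+\kappa+\frac{1+\kappa}s,\qquad
\Lc=2+\kappa+\frac{(1+\kappa)d}r,\qquad
\Lp=2+\Big(1+\frac\kappa q\Big)\frac dr .
\]

\begin{theorem}[Minimax Rate]\label{thm:rate}
Let $\Lambda=\max(\Lc,\Lm)$. For every $\kappa\ge0$,
\[
\sup_{\mathcal P}\E\,\Ex(\widehat Y_n)\le Cn^{-(1+\kappa)/\Lambda}.
\]
If $0\le\kappa\le1$ and $L$ exceeds a constant depending on the other parameters, then for all large $n$,
\[
\inf_{\widetilde Y}\sup_{\mathcal P}\E\,\Ex(\widetilde Y)\ge c_*n^{-(1+\kappa)/\Lambda},
\]
where the infimum is over all classifiers built from the sample.
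\end{theorem}

\begin{theorem}[Minimax Rate under Positivity]\label{thm:positive}
Both statements of Theorem~\ref{thm:rate} hold, for the same classifier $\widehat Y_n$, with $\mathcal P$ replaced by $\mathcal P_q^+$ and $\Lambda$ replaced by $\Lambda^+=\max(\Lp,\Lm)$.
\end{theorem}
\noindent\textit{The upper bounds are proved in} Appendices~\ref{app:oracle} and~\ref{app:positive}, \textit{and the lower bounds in} Appendix~\ref{app:lower}.

\begin{corollary}[Comparison with the DCC rates]\label{cor}\leavevmode
\begin{enumerate}
\item[(a)] For $\kappa=0$ and large $L$, the minimax rate over $\mathcal P$ is $n^{-r/(2r+d)}+n^{-s/(2s+1)}$. Hence the rate $n^{-r/(2r+d)}$ is attainable if and only if $s\ge r/d$.
\item[(b)] Suppose that $c_y\in W_2^r$ with $0<r<2d$, that the marginal densities have bounded second derivatives and sub-exponential tails, and that $\ell\ge\max(r,2)$. Then $\E\,\Ex(\widehat Y_n)=O(n^{-r/(2r+d)})$.
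\item[(c)] Let $0<\kappa\le1$ and $r<d/\kappa+d/2$. Consider the laws with known uniform marginals that satisfy (4), $\pi_y\ge1/L$, $1/3\le c_y\le2$ and $\|c_y\|_{W_2^r}\le L$. For large $L$ and $n$, their minimax excess risk is at least
\[
c_*\,n^{-(1+\kappa)r/(2r+d+\kappa d/2)} .
\]
\end{enumerate}
\end{corollary}
\noindent\textit{The proof is in} Appendix~\ref{app:cor}.

\medskip
Part (b) gives the rate of \citet{aich} in expectation and without logarithms. It does not need $r>d/2$, boundedness, Lipschitz continuity or class balance. Their margin corollary is an $O_p$ statement at a fixed law. Part (c) shows that it has no uniform version over Sobolev balls, for any classifier, even when the feature density is bounded below. We next describe the classifier.

\section{Algorithm and Implementation}\label{sec:algorithm}

\subsection{Training Procedure}

Marginals and copulas are fitted by the same routine.

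\begin{definition}[The routine $\Fit$]
The inputs are a set $Q$, a finite-dimensional space $\mathcal V\subset L^1(Q)$, a tolerance $t\le1/32$, and observations $(X_i,W_i)_{i\le\nu}$ with $W_i\in\{0,1\}$.
\begin{enumerate}
\item Take a maximal set $\mathcal N\subset\{g\in\mathcal V:\|g\|_1\le4\}$ whose distinct elements satisfy $D_t(g,g')>1/(\nu t)$.
\item For $g,g'\in\mathcal N$, let $\psi=\mathrm{sign}(g-g')\,\ind{\delta_{16t}(g,g')>0}$ on $Q$ and $\psi=0$ off $Q$. Put $T=\nu^{-1}\sum_iW_i\psi(X_i)$. Say that $g'$ beats $g$ if $|T-\int\psi g'|\le|T-\int\psi g|$.
\item Return an element of $\mathcal N$ that minimizes $\crit(g)=\max\{D_{16t}(g,g'):g'\text{ beats }g\}$.
\end{enumerate}
\end{definition}

Since $D_t$ is at most the $L^1$ distance, $\mathcal N$ has at most $(1+8\nu t)^{\dim\mathcal V}$ elements. We build it greedily along a fixed enumeration of rational coefficient vectors. This choice is measurable, and it is maximal by continuity of $D_t$.

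Let $\phi_b(z)=(2z)^b/2$ on $[0,1/2]$, extended by $\phi_b(1-z)=1-\phi_b(z)$. The copula grid is $u_i=\phi_b(i/m)$, $0\le i\le m$. Split the sample into three blocks of size $N=\lfloor n/3\rfloor$, and let $N_y$ be the number of class-$y$ observations in block~1. If $N_y=0$, set $\widehat a_y=0$ and skip Phases 1 and 2 for that class.

\begin{algorithm}[ht]
\caption{Training the rank-based copula classifier}
\begin{algorithmic}[1]
\State \textbf{Phase 1: Marginals} (block 1, for each class $y$ and feature $j$)
\State Let $\widehat F_{j|y}(x)$ be the number of class-$y$ values of feature $j$ that are $\le x$, divided by $N_y+1$.
\State On each bin of Definition~\ref{def:bins}, apply $\Fit$ to these $N_y$ values, with $W_i=1$, tolerance $t$ and $\mathcal V$ the polynomials. Let $\widehat f_{j|y}$ be the positive part of the result, and zero outside the bins.
\State \textbf{Phase 2: Copulas} (block 2, for each class $y$)
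\State Call the nonempty sets $\{x_j:u_{i-1}\le\widehat F_{j|y}(x_j)<u_i\}$ \emph{slabs}, and their products \emph{cells}.
\State On each cell $Q$, apply $\Fit$ with $W_i=\ind{Y_i=y}$, tolerance $20dt$ and
\[
\mathcal V_Q=\Big\{P\big(\widehat F_{1|y}(x_1),\dots,\widehat F_{d|y}(x_d)\big)\textstyle\prod_j\widehat f_{j|y}(x_j):\ P\text{ a polynomial}\Big\}.
\]
\State Call the result $\widehat g_Q$, and set $\widehat a_y=(\widehat g_Q)_+$ on $Q$.
\State \textbf{Phase 3: Selection} (block 3)
\State Form $\widehat Y_{t,m,M,b}=\arg\max_y\widehat a_y$ for $b\in\{1,B\}$ and for $t_0/t$, $m$ and $M$ ranging over the powers of two in $[2,2n]$.
\State Let $\widehat Y_n$ be a candidate with the fewest errors on block 3.
\end{algorithmic}
\end{algorithm}

\subsection{Prediction Procedure}

Given $x$, compute its estimated ranks in each class, locate the corresponding cell, and return the smallest label that maximizes $\widehat a_y(x)$. As in DCC, each score is a function of the estimated ranks multiplied by the estimated marginal densities. Here that function is the positive part of a piecewise polynomial. It absorbs the prior and needs no normalization.

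\medskip\noindent\textit{Complexity remark.} Every call to $\Fit$ uses a space of dimension at most $(\ell+1)^d$. For fixed $d$ and $\ell$, training therefore makes polynomially many pairwise comparisons in $n$, although the degree of the polynomial is large.

\section{Conclusion and Future Work}\label{sec:conclusion}

The minimax risk of copula classification is the larger of a $d$-dimensional copula term and a one-dimensional marginal term. Without a margin condition, zeros and boundary singularities of the copula do not change the rate. With a margin condition, the copula term is strictly smaller under positivity.

Two questions remain open. First, our lower bounds cover $\kappa\le1$, and we do not claim that the upper bounds are sharp for $\kappa>1$. Under a strong density assumption, a Lipschitz regression function can cross $1/2$ inside the support only if $\kappa\le1$ \citep[Proposition~3.4]{at}. Second, our upper bounds concern the fitting rule of Section~\ref{sec:algorithm}, which we have not tested numerically. Whether likelihood training of a neural copula attains the same rates is unknown. The lower bounds apply to every method.

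\appendix
\section{Detailed Proofs}\label{app}

Besides the Bernstein and Chernoff inequalities, we use two classical facts. The empirical distribution function of $k$ independent uniform variables deviates from the identity by more than $v$ with probability at most $2e^{-2kv^2}$ (the DKW inequality; \citealp{massart}). A univariate polynomial satisfies $\|P'\|_\infty\le2\ell^2\|P\|_\infty$ on $[0,1]$ (Markov's inequality). In Appendices~\ref{app:basic}--\ref{app:ranks}, constants depend only on $d$ and $\ell$, unless they carry a subscript.

\subsection{The discrepancy and a plug-in regret bound}\label{app:basic}

The function $\delta_t$ is symmetric, positively homogeneous and nonincreasing in $t$.

\begin{lemma}\label{lem:delta}
For $t,t'\in[0,1]$ and real $v_1,v_2,v_3$:
\begin{enumerate}
\item[(a)] $\delta_{t+t'}(v_1,v_3)\le\delta_t(v_1,v_2)+\delta_{t'}(v_2,v_3)$;
\item[(b)] $|v_1-v_2|\le2t|v_2|+2\delta_t(v_1,v_2)$ if $t\le1/2$;
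\item[(c)] $\delta_t((v_1)_+,v_2)\le\delta_t(v_1,v_2)$ if $v_2\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu=\max(|v_1|,|v_3|)$. If $|v_2|>\mu$, replace $v_2$ by $\mathrm{sign}(v_2)\mu$. Both distances on the right and both maxima decrease by $|v_2|-\mu$, so the right side does not increase. If $|v_2|\le\mu$, then $|v_1-v_3|$ is at most $(t+t')\mu$ plus the right side.

(b) Use $\max(|v_1|,|v_2|)\le|v_2|+|v_1-v_2|$ and rearrange.

(c) For $v_1<0$, we have $\delta_t(v_1,v_2)\ge(1-t)(|v_1|+v_2)\ge\delta_t(0,v_2)$.
\end{proof}

\begin{lemma}\label{lem:regret}
Suppose that $|\widehat a_y-a_y|\le\xi a_y+\zeta_y$ for all $y$, with nonnegative functions $\xi$ and $\zeta_y$. Then $\widehat Y=\arg\max_y\widehat a_y$ satisfies
\[
\Ex(\widehat Y)\le2\int\xi\,\ind{\Delta\le2\xi}\,p_X+2\sum_y\int\zeta_y .
\]
\end{lemma}

\begin{proof}
Where $\widehat Y\ne Y^*$, the regret $\rho=a_{Y^*}-a_{\widehat Y}$ satisfies $\Delta p_X\le\rho\le\xi p_X+\sum_y\zeta_y$. Hence either $\rho\le2\sum_y\zeta_y$, or $\rho\le2\xi p_X$. In the second case $\Delta\le2\xi$.
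\end{proof}

\subsection{An oracle inequality for the fitting routine}

\begin{lemma}\label{lem:fit}
Let $(X_i,W_i)_{i\le\nu}$ be i.i.d.\ with $\E[W\psi(X)]=\int\psi a$ for all bounded $\psi$, and let $\dim\mathcal V\le k$. The output $\widehat g$ of $\Fit$ satisfies, on $Q$,
\[
D_{18t}(\widehat g,a)\le9\inf_{g\in\mathcal V}D_t(g,a)+\frac Z{\nu t},
\]
where $Z\ge0$ and $\Pbb(Z>z)\le C_ke^{-z/12}$ for all $z\ge0$.
\end{lemma}

\begin{proof}
Let $\varepsilon=1/(\nu t)$, and let $e_0\le1$ be the infimum in the statement. By Lemma~\ref{lem:delta}(b), $D_t(g,a)\le1$ implies $\|g\|_1\le4$, so the infimum is attained in that ball. Maximality of $\mathcal N$ and Lemma~\ref{lem:delta}(a) give $g^*\in\mathcal N$ with $D_{2t}(g^*,a)\le e_0+\varepsilon$.

\paragraph{Step 1 (Counting nearby candidates).}
For $\rho\ge\varepsilon$, let $\mathcal N_\rho=\{g\in\mathcal N:D_{16t}(g,g^*)\le\rho\}$. The set
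\[
\mathcal B=\Big\{v\in\mathcal V:\int\big(|v|-32t|g^*|\big)_+\le2\rho\Big\}
\]
is a bounded symmetric convex neighborhood of zero in $\mathcal V$. For $g\in\mathcal N_\rho$, Lemma~\ref{lem:delta}(b) gives $g-g^*\in\mathcal B$ and $|g^*|\le2|g|+2\delta_{16t}(g,g^*)$.

Put $\lambda=\varepsilon/(64\rho)\le1/64$. If $g,g'\in\mathcal N_\rho$ and $g-g'\in\lambda\mathcal B$, then
\[
|g-g'|\le64\lambda t|g|+64\lambda t\,\delta_{16t}(g,g^*)+\lambda\zeta
\]
for some $\zeta\ge0$ with $\int\zeta\le2\rho$. Thus $D_t(g,g')\le4\lambda\rho<\varepsilon$, which forces $g=g'$. The sets $g-g^*+\frac\lambda2\mathcal B$ are therefore disjoint subsets of $(1+\frac\lambda2)\mathcal B$. Comparing volumes gives
\[
\#\mathcal N_\rho\le(129\rho/\varepsilon)^k .
\]

\paragraph{Step 2 (One test).}
Let $g\in\mathcal N$ satisfy $\rho:=D_{16t}(g,g^*)\ge8(e_0+\varepsilon)$. Let $\psi$ and $T$ belong to this pair, and put
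\[
S=\{\psi\ne0\},\qquad V=\int_S\max(|g|,|g^*|),\qquad \Gamma=\int_S|g-g^*|=\rho+16tV .
\]
By Lemma~\ref{lem:delta}(b),
\[
\int_S|a-g^*|\le4tV+2(e_0+\varepsilon)\le\frac\Gamma4,
\qquad\text{so}\qquad
\int_Sa\le V+\frac\Gamma4\le\frac\Gamma{8t}.
\]
If $g$ beats $g^*$, then $|T-\int\psi g^*|\ge\Gamma/2$, and hence $|T-\E T|\ge\Gamma/4$. By Bernstein's inequality, this has probability at most
\[
2\exp\Big(-\frac{\nu\Gamma^2/16}{\Gamma/(4t)+\Gamma/3}\Big)\le2e^{-\rho/(6\varepsilon)} .
\]

\paragraph{Step 3 (Combining the tests).}
Let $Z_0=\big(\crit(g^*)-8(e_0+\varepsilon)\big)_+/\varepsilon$. For $z\ge1$, a union bound over dyadic shells gives
\[
\Pbb(Z_0>z)\le\sum_{i\ge0}2\,(129\cdot2^{i+1}z)^ke^{-2^iz/6}\le C_ke^{-z/12}.
\]
One of $\widehat g$ and $g^*$ beats the other, so
\[
D_{16t}(\widehat g,g^*)\le\max\{\crit(\widehat g),\crit(g^*)\}=\crit(g^*).
\]
Lemma~\ref{lem:delta}(a) now gives the claim with $Z=9+Z_0$.
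\end{proof}

\subsection{The cost of ranks and estimated marginals}\label{app:ranks}

Fix a class, drop its index, and condition on $N_y=\nu\ge1$. For a slab $A$ of feature $j$, let $\epsilon_A=\int_A\delta_{18t}(\widehat f_j,f_j)$. Lemma~\ref{lem:fit} on each bin, together with Lemma~\ref{lem:delta}(c), gives
\begin{equation}\label{eq:marg}
\E\sum_A\epsilon_A=\E D_{18t}(\widehat f_j,f_j)\le9\beta(f_j,M)+\frac{CM}{\nu t}.
\end{equation}

Let $U_{(1)}<\dots<U_{(\nu)}$ be the values of $F_j$ at the $\nu$ observations. They are uniform order statistics. Put $U_{(0)}=0$, $U_{(\nu+1)}=1$ and $k_i=\lceil(\nu+1)u_i\rceil$. The $i$th slab $A$ exists exactly when $k_i>k_{i-1}$. Up to endpoints, $F_j$ maps it onto $I_A=[U_{(k_{i-1})},U_{(k_i)}]$. On $A$, define the true and estimated local coordinates and their distance:
\[
z_j=\frac{F_j-U_{(k_{i-1})}}{|I_A|},\qquad
\widehat z_j=\frac{(\nu+1)\widehat F_j-k_{i-1}}{k_i-k_{i-1}},\qquad
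\eta_A=\sup_A|\widehat z_j-z_j| .
\]
Both coordinates lie in $[0,1]$. Under the density $f_j/|I_A|$ on $A$, the coordinate $z_j$ is uniform.

\begin{lemma}\label{lem:ranks}
For each feature,
\[
\E\sum_A|I_A|\eta_A^2\le\frac{Cm}{\nu+1},\qquad
\E\sum_A|I_A|\,\ind{I_A\text{ is not }(8b/m,b)\text{-fine}}\le\frac{Cm}{\nu+1}.
\]
\end{lemma}

\begin{proof}
Let $k=k_i-k_{i-1}$. Given the endpoints of $I_A$, its $k-1$ interior points form an ordered uniform sample from $I_A$. Thus $\eta_A$ is at most their Kolmogorov statistic plus $1/k$, and the DKW inequality gives $\E[\eta_A^2\mid I_A]\le C/k$. Since $\E|I_A|=k/(\nu+1)$, the first bound follows.

For the second, let $J=[u_{i-1},u_i]$. We have $\phi_b'=b\,(2\varrho(\phi_b))^{1-1/b}$, so $|J|\le\frac bm(2\varrho(J))^{1-1/b}$. Consider the event
\[
|I_A|\le2|J|,\qquad\max I_A\ge u_i/2,\qquad1-\min I_A\ge(1-u_{i-1})/2 .
\]
Since $\varrho(I)=\min(\max I,\,1-\min I,\,1/2)$, on this event $\varrho(I_A)\ge\varrho(J)/2$, and so $I_A$ is $(8b/m,b)$-fine.

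Each of the three variables is distributed as some $U_{(k')}$ with $|k'-(\nu+1)w|\le1$, where $w=|J|$, $u_i$ and $1-u_{i-1}$ respectively. In each case $w\ge|J|$. By Chernoff's bound, the event fails with probability at most $Ce^{-c_*v}$, where $v=(\nu+1)|J|$. Also $\E|I_A|^2\le(v+2)^2/(\nu+1)^2$. By Cauchy--Schwarz, each slab contributes at most $C(v+2)e^{-c_*v/2}/(\nu+1)\le C/(\nu+1)$.
\end{proof}

For a cell $Q=\prod_jA_j$, write $I_j=I_{A_j}$ and $R=\prod_jI_j$, and define
\[
\mu_Q=\int_Qp=\int_Rc,\qquad
\gamma_Q=\min_P\int_R\delta_t(c,P),\qquad
e_Q=\gamma_Q+\mu_Q\sum_j\Big(\frac{\eta_{A_j}^2}t+\frac{\epsilon_{A_j}}{|I_j|}\Big).
\]
Taking $P=0$ shows that $\gamma_Q\le\mu_Q$.

\begin{lemma}\label{lem:cell}
There is $g_Q\in\mathcal V_Q$ with $D_{20dt}(g_Q,p)\le Ce_Q$ on $Q$. Moreover,
\begin{equation}\label{eq:sum}
\sum_Qe_Q=\sum_Q\gamma_Q+\sum_j\ \sum_{A\text{ slab of feature }j}\Big(\frac{|I_A|\eta_A^2}t+\epsilon_A\Big).
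\end{equation}
\end{lemma}

\begin{proof}
A copula has uniform marginals, so the masses $\mu_Q$ of the cells with $A_j=A$ add up to $|I_A|$. This proves \eqref{eq:sum}.

If $\epsilon_{A_j}>|I_j|$ for some $j$, then $e_Q\ge\mu_Q$ and we take $g_Q=0$. Otherwise Lemma~\ref{lem:delta}(b) gives $\int_{A_j}\widehat f_j\le4|I_j|$ for all $j$. Write $f=\prod_jf_j$ and $\widehat f=\prod_j\widehat f_j$.

\paragraph{Step 1 (The copula).}
Let $P$ attain $\gamma_Q$, and express it in the local coordinates $z\in[0,1]^d$. Then $D_t(p,P(z)f)=\gamma_Q$. Lemma~\ref{lem:delta}(b) gives $|R|\int_{[0,1]^d}|P|\le4\mu_Q$. By equivalence of norms on polynomials,
\begin{equation}\label{eq:sup}
\|P\|_\infty\le C\mu_Q/|R| .
\end{equation}

\paragraph{Step 2 (The ranks).}
Let $P_1$ be a nonzero univariate polynomial, and let $v,v'\in[0,1]$ satisfy $|v-v'|\le\eta$, where $\eta>0$. Suppose that $v$ is at distance at least $2\ell\eta/t$ from every complex root of $P_1$. Factoring $P_1$ gives
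\[
|P_1(v')/P_1(v)-1|\le\big(1+t/(2\ell)\big)^\ell-1\le t,
\]
so $\delta_t(P_1(v),P_1(v'))=0$. The remaining $v$ form a set of measure at most $4\ell^2\eta/t$. On that set, Markov's inequality gives $|P_1(v)-P_1(v')|\le2\ell^2\eta\|P_1\|_\infty$.

Apply this in coordinate $j$ with the other coordinates held fixed. Replacing $z_j$ by $\widehat z_j$, successively for $j=1,\dots,d$, costs at the $j$th replacement at most
\[
8\ell^4\|P\|_\infty|R|\,\eta_{A_j}^2/t\le C\mu_Q\eta_{A_j}^2/t\qquad\text{in }D_t .
\]

\paragraph{Step 3 (The marginal densities).}
In $P(\widehat z)f$, replace $f_j$ by $\widehat f_j$ successively. By homogeneity, the $j$th replacement costs at most
\[
4^{d-1}\|P\|_\infty\,\epsilon_{A_j}\prod_{i\ne j}|I_i|\le C\mu_Q\epsilon_{A_j}/|I_j|\qquad\text{in }D_{18t}.
\]
The final function $g_Q=P(\widehat z)\widehat f$ lies in $\mathcal V_Q$, because $\widehat z_j$ is affine in $\widehat F_j$. The tolerances add up to $t+dt+18dt\le20dt$, so Lemma~\ref{lem:delta}(a) completes the proof.
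\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle} and of the upper bound in Theorem~\ref{thm:rate}}\label{app:oracle}

\paragraph{Step 1 (A fixed candidate).}
Let $\tau=360dt\le1/2$. Condition on block 1, and suppose that $N_y\ge1$. Apply Lemma~\ref{lem:fit} with tolerance $20dt$ and the approximant $\pi_yg_Q$. On each cell,
\begin{equation}\label{eq:cellfit}
D_\tau(\widehat g_Q,a_y)\le C\pi_ye_Q+\frac{Z_Q}{Nt},\qquad
\Pbb(Z_Q>z\mid\text{block 1})\le Ce^{-z/12}.
\end{equation}
On $(8b/m,b)$-fine boxes, bound $\gamma_Q$ by $\inf_P\|c_y-P\|_{L^1(R)}$. On the other boxes, bound it by $\mu_Q$. Then \eqref{eq:marg}, \eqref{eq:sum} and Lemma~\ref{lem:ranks} give
\[
\E\Big[\sum_Qe_Q\,\Big|\,N_y\Big]\le\omega_{1,b}(c_y,8b/m)+9\sum_j\beta(f_{j|y},M)+\frac{C(m+M)}{(N_y+1)t}.
\]
Since $N_y$ is binomial, $\pi_y\E(N_y+1)^{-1}\le1/N$. This also bounds the contribution $\pi_y\Pbb(N_y=0)$ of an empty class. There are at most $m^d$ cells, so by Lemma~\ref{lem:delta}(c),
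\[
\E D_\tau(\widehat a_y,a_y)\le C\pi_y\Big\{\omega_{1,b}(c_y,8b/m)+\sum_j\beta(f_{j|y},M)\Big\}+\frac{C(m^d+M)}{nt}.
\]
By Lemma~\ref{lem:delta}(b), Lemma~\ref{lem:regret} applies with $\xi=2\tau$ and $\zeta_y=2\delta_\tau(\widehat a_y,a_y)$. This proves the oracle inequality.

\paragraph{Step 2 (Selection).}
Condition on blocks 1 and 2. There are $J=O(\log^3n)$ candidates. For a candidate $g$, the variable $\ind{g(X)\ne Y}-\ind{Y^*(X)\ne Y}$ has mean $\Ex(g)$. For any $t\in(0,1]$, its second moment is at most
\[
\Pbb\big(g(X)\ne Y^*(X)\big)\le v_g:=\Pbb(\Delta\le t)+\Ex(g)/t .
\]
By Bernstein's inequality, with probability at least $1-2Je^{-z}$, every block-3 average is within
\[
\sqrt{2v_gz/N}+Cz/N\le\tfrac12\Ex(g)+\tfrac t2\Pbb(\Delta\le t)+Cz/(Nt)
\]
of its mean. Compare the selected candidate with any other, and integrate over $z$. For every $t\in(0,1]$ this gives
\begin{equation}\label{eq:holdout}
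\E\,\Ex(\widehat Y_n)\le3\min_g\E\,\Ex(g)+2t\,\Pbb(\Delta\le t)+\frac{C\log(2J)}{nt}.
\end{equation}

\paragraph{Step 3 (Consistency).}
The quantities $\omega_{1,b}(\cdot,h)$ and $\beta(\cdot,M)$ are 1-Lipschitz for the $L^1$ norm. As $h\to0$ and $M\to\infty$, they tend to zero on continuous compactly supported functions, and hence on all integrable functions. Take $t\asymp n^{-1/4}$ and $m^d\asymp M\asymp n^{1/4}$ in Step 1 and in \eqref{eq:holdout}.

\paragraph{Step 4 (The rate).}
For large $n$, the grid contains a candidate with
\[
b=B,\qquad t\asymp n^{-1/\Lambda},\qquad m\asymp t^{-(1+\kappa)/r},\qquad M\asymp t^{-(1+\kappa)/s}.
\]
The definition of $\Lambda$ gives $m^d+M\le Cnt^{2+\kappa}$. By (2)--(4), every term of the oracle inequality is at most $Ct^{1+\kappa}$. Since $\log(2J)\le CM$, so are the remaining terms of \eqref{eq:holdout}. Bounded $n$ is covered by $\Ex\le1$. \qed

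\subsection{Proof of the upper bound in Theorem~\ref{thm:positive}}\label{app:positive}

Let $n$ be large, and take the candidate with
\[
b=1,\qquad t\asymp n^{-1/\Lambda^+},\qquad m\asymp t^{-(1+\kappa/q)/r},\qquad M\asymp t^{-(1+\kappa)/s}.
\]
Then $m^d\le Cnt^2$ and $M\le Cnt^{2+\kappa}$. By \eqref{eq:holdout}, it suffices to bound the expected excess risk of this candidate by $Ct^{1+\kappa}$.

\paragraph{Step 1 (A good event).}
Fix a small constant $c_1>0$. Let $\Omega$ be the event that $N_y\ge N/(2L)$ for all $y$, and that every slab satisfies
\[
1/(2m)\le|I_A|\le2/m,\qquad\eta_A\le c_1t .
\]
When $N_y\ge N/(2L)$, each slab contains of order $n/m$ observations. Since $d\ge2$, we have $nt^2/m\ge c_*m$. The Chernoff and DKW inequalities, used as in Lemma~\ref{lem:ranks}, give $\Pbb(\Omega^c)\le Cme^{-c_*m}\le Ct^{1+\kappa}$. From now on we work on $\Omega$, with a fixed class.

\paragraph{Step 2 (A smaller approximation error).}
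Since $c\le L$, \eqref{eq:sup} gives $\|P\|_\infty\le C$. For small $c_1$, Markov's inequality yields $|P(\widehat z)-P(z)|\le t/L\le tc$. With Lemma~\ref{lem:delta}(b), this gives
\[
\delta_{3t}(c,P(\widehat z))\le2\delta_t(c,P(z)).
\]
Use this in place of Step 2 of Lemma~\ref{lem:cell}, noting that $3t+18dt\le20dt$. Then that lemma and \eqref{eq:cellfit} hold with the $\eta$ terms deleted. For the rest of this proof, set
\[
e_Q=\gamma_Q+\mu_Q\sum_j\epsilon_{A_j}/|I_j| .
\]
For any polynomial $P$, the discrepancy $\delta_t(c,P)$ vanishes unless $|c-P|>t/L$, so it is at most $(L/t)^{q-1}|c-P|^q$. All boxes are $(2/m,1)$-fine. Condition (5), \eqref{eq:marg} and \eqref{eq:sum} therefore give
\begin{equation}\label{eq:esum}
\E\Big[\ind{\Omega}\sum_Qe_Q\Big]\le C\Big(t^{1-q}m^{-rq}+M^{-s}+\frac M{nt}\Big)\le Ct^{1+\kappa}.
\end{equation}

\paragraph{Step 3 (The sampling error is relative).}
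We claim that on each cell there is $\zeta\ge0$ with
\begin{equation}\label{eq:pointwise}
|\widehat g_Q-a|\le Ct(1+Z_Q)\,a+\zeta,\qquad\int_Q\zeta\le C(1+Z_Q)e_Q .
\end{equation}
Note that $1/(Nt)\le Ctm^{-d}\le Ct|R|$. If $e_Q>t|R|$, the claim follows at once from \eqref{eq:cellfit} and Lemma~\ref{lem:delta}(b).

Suppose that $e_Q\le t|R|$. Since $\mu_Q\ge|R|/L$, we have $\sum_j\epsilon_{A_j}/|I_j|\le Le_Q/|R|\le1$. Step 3 of Lemma~\ref{lem:cell}, applied to the constant polynomial $1$, gives $D_{18dt}(\widehat f,f)\le Ce_Q$. Hence
\[
|\widehat f-f|\le36dt\,f+\zeta_0,\qquad\int_Q\zeta_0\le Ce_Q\le Ct|R| .
\]
Together with $\eta_A\le c_1t$ and equivalence of norms, this shows that every polynomial $H$ satisfies
\begin{equation}\label{eq:norm}
\int_Q|H(\widehat z)|\widehat f\ \ge\ |R|\int_{[0,1]^d}|H|-Ct|R|\,\|H\|_\infty\ \ge\ c_*|R|\,\|H\|_\infty .
\end{equation}
Write $\widehat g_Q-\pi g_Q=H(\widehat z)\widehat f$. By \eqref{eq:cellfit}, Lemma~\ref{lem:cell}, Lemma~\ref{lem:delta}(b) and $\mu_Q\le L|R|$, its $L^1(Q)$ norm is at most $Ct(1+Z_Q)|R|$. By \eqref{eq:norm}, $\|H\|_\infty\le Ct(1+Z_Q)$. Therefore
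\[
|\widehat g_Q-a|\le Ct(1+Z_Q)(2f+\zeta_0)+40dt\,a+2\delta_{20dt}(\pi g_Q,a).
\]
Since $f\le L^2a$, this proves \eqref{eq:pointwise}.

\paragraph{Step 4 (The margin).}
Taking positive parts preserves \eqref{eq:pointwise}. Let $Q_y(x)$ be the class-$y$ cell containing $x$, and apply Lemma~\ref{lem:regret} with $\xi(x)=Ct\big(1+\sum_yZ_{Q_y(x)}\big)$. The $e_Q$ depend only on block 1, so by \eqref{eq:esum} the additive terms contribute at most $Ct^{1+\kappa}$.

Given block 1, $\Pbb(\xi(x)>v)\le Ce^{-c_*v/t}$ for every $x$. Thus $\E[\xi(x)\ind{\Delta(x)\le2\xi(x)}]\le Cte^{-c_*\Delta(x)/t}$. Finally, (4) gives
\[
\E e^{-c_*\Delta(X)/t}=\int_0^\infty e^{-v}\,\Pbb(\Delta\le vt/c_*)\,dv\le Ct^\kappa ,
\]
which completes the proof. \qed

\subsection{Proof of the lower bounds in Theorems~\ref{thm:rate} and~\ref{thm:positive}}\label{app:lower}

Throughout, $0\le\kappa\le1$ and $t$ is small.

\paragraph{Step 1 (A common reduction).}
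Take $\pi_1=\pi_2=2/(K+2)$. For $y\ge3$, take $\pi_y=1/(K+2)$ and $p_y=p_2$. Then $a_{(1)}-a_{(2)}\ge|a_1-a_2|/2$. Hence (4) holds for large $L$ provided that
\begin{equation}\label{eq:margin}
\int(p_1+p_2)\,\ind{|p_1-p_2|\le v(p_1+p_2)}\le Cv^\kappa\qquad(0<v<1).
\end{equation}

We construct $p_1$ and $p_2$ on $[0,1]^{d'}$, where $d'\in\{1,d\}$. The integrals used below are unchanged if all classes are given the same marginal quantile transformations, or the same additional independent features.

Choose $\psi\in C_c^\infty((0,1)^{d'})$ that integrates to zero in each variable separately, has $\max\psi>2$, and has $1$ as a regular value. By Sard's theorem, a suitable multiple of a product of odd bumps will do. Then $|\{u\in[0,1]^{d'}:|1-\psi(u)|\le v\}|\le Cv$.

Partition a cube $S$ into cubes of side $h$, and let $\psi_k$ be the rescaled copy of $\psi$ on the $k$th cube. For $\sigma_k\in\{0,1\}$, put $\Psi_\sigma=\sum_k\sigma_k\psi_k$. The $r$-H\"older norm of $\Psi_\sigma$ is at most $Ch^{-r}$, and
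\begin{equation}\label{eq:bumps}
\|\Psi_\sigma\|_{W_q^r}\le C|S|^{1/q}h^{-r},\qquad
\big|\{u\in S:t|1-\Psi_\sigma|\le v\}\big|\le C|S|\min(1,v/t).
\end{equation}
The norm bounds follow by scaling for integer $r$ and by interpolation otherwise. We will also use $t^\kappa\min(1,v/t)\le v^\kappa$, which holds because $\kappa\le1$.

In each family below, the densities do not depend on $\sigma$ outside $S$, and
\[
p_2=w,\qquad p_1=w(1+t-t\Psi_\sigma)\qquad\text{on }S .
\]
We claim that
\begin{equation}\label{eq:assouad}
nwt^2h^{d'}\le C\quad\Longrightarrow\quad\inf_{\widetilde Y}\max_\sigma\E\,\Ex(\widetilde Y)\ge c_*wt|S| .
\end{equation}
This is Assouad's argument. Consider two vectors $\sigma$ that differ only in coordinate $k$. Bounding Kullback--Leibler divergence by $\chi^2$ divergence for each observation, the two sample laws have divergence $\mathrm{KL}\le Cnwt^2h^{d'}\le C$. The minimum of their densities thus has integral at least $\frac12e^{-\mathrm{KL}}\ge c_*$ \citep[Lemma~2.6]{tsy09}.

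The set $\{\psi_k\ge2\}$ has measure $c_*h^{d'}$. On it, predicting $1$ has regret at least $\pi_1wt$ if $\sigma_k=1$, and any other prediction has regret at least $\pi_1wt$ if $\sigma_k=0$. Averaging over $\sigma$ and summing over the $|S|h^{-d'}$ cubes proves \eqref{eq:assouad}.

\paragraph{Step 2 (The exponent $\Lc$).}
Let $\chi_0,\chi_1,\chi_2$ be smooth nonnegative 1-periodic functions with mean one and disjoint supports, with $\chi_0=1$ on an interval. Each $G_i(u)=\chi_i(u_1+u_2)$ is a copula density. Fix a cube $S\subset\{G_0=1\}$, and take
\[
t=n^{-1/\Lc},\qquad w=t^\kappa/4,\qquad h\asymp t^{(1+\kappa)/r}.
\]
Define
\begin{equation}\label{eq:family}
p_1=(1-w-wt)G_1+w(1+t)G_0-wt\Psi_\sigma,\qquad p_2=(1-w)G_2+wG_0 .
\end{equation}
These are copula densities. Their $r$-H\"older and $W_q^r$ norms are bounded, because $wt\le Ch^r$.

The relative gap $|p_1-p_2|/(p_1+p_2)$ equals $1$ where $G_1>0$ or $G_2>0$. It equals $t/(2+t)$ on $\{G_0>0\}\setminus S$, and it is at least $t|1-\Psi_\sigma|/3$ on $S$. The left side of \eqref{eq:margin} is therefore at most $Cw\min(1,v/t)\le Cv^\kappa$.

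With standard normal marginals, these laws lie in $\mathcal P$ for large $L$, by Proposition~\ref{prop:examples}. Since $nwt^2h^d\asymp1$, \eqref{eq:assouad} gives the lower bound $c_*n^{-(1+\kappa)/\Lc}$.

\paragraph{Step 3 (The exponent $\Lm$).}
Use \eqref{eq:family} with $d'=1$ as the law of the first feature. Now $G_0,G_1,G_2$ are smooth densities with disjoint compact supports in $(0,1)$, and $G_0=1$ on an interval $S$. Take $t=n^{-1/\Lm}$, $w=t^\kappa/4$ and $h\asymp t^{(1+\kappa)/s}$. Let the other features be independent standard normal variables.

All copula densities equal $1$, the first marginals have bounded $s$-H\"older norm, and \eqref{eq:margin} holds as before. These laws lie in $\mathcal P_q^+\subset\mathcal P$ for large $L$, and \eqref{eq:assouad} gives $c_*n^{-(1+\kappa)/\Lm}$. This finishes Theorem~\ref{thm:rate}, and also Theorem~\ref{thm:positive} when $\Lp\le\Lm$.

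\paragraph{Step 4 (The exponent $\Lp$).}
Since $\Lm>2+\kappa$, it remains to treat the case $\Lp>2+\kappa$, which is equivalent to
\begin{equation}\label{eq:range}
\kappa(r-d/q)<d .
\end{equation}
Take $t=n^{-1/\Lp}$, $w=1$ and $h\asymp t^{(1+\kappa/q)/r}$. We use the copula densities
\[
p_2=1,\qquad p_1=1+H-t\Psi_\sigma ,
\]
where $H$ and the cube $S$ have the following properties:
\begin{enumerate}
\item[(i)] the univariate marginals of $H$ vanish, $-1/2\le H\le3/4$, and $\|H\|_{W_q^r}\le C$;
\item[(ii)] $H=t$ on $S$, and $|S|\asymp t^\kappa$;
\item[(iii)] $|\{|H|\le v\}|\le Cv^\kappa$ for all $v>0$.
\end{enumerate}
Suppose that these are given. By \eqref{eq:range}, $h$ is of smaller order than the side of $S$, so the partition exists. We have $1/3\le p_1\le2$. By \eqref{eq:bumps}, $\|p_1\|_{W_q^r}\le C$, and \eqref{eq:bumps} together with (iii) gives \eqref{eq:margin}. With standard normal marginals, the laws lie in $\mathcal P_q^+$ for large $L$. Since $nt^2h^d\asymp1$, \eqref{eq:assouad} gives the required bound $c_*t^{1+\kappa}$.

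It remains to construct $H$. Let $\chi$ be smooth and 1-periodic, with mean zero, only simple zeros, and $|\chi|\le1/2$. Require $\chi=1/4$ on $[0.18,0.22]$ and $\chi=1/2$ on $[0.28,0.42]$. If $\kappa=0$, take $H=4t\chi(u_1+u_2)$ and a fixed cube $S$ on which $\chi(u_1+u_2)=1/4$.

Now let $\kappa>0$, and put $\alpha=d/\kappa$ and $\lambda=t^{1/\alpha}$. Let $G$ be smooth and positive on $\R^d$, equal to $1$ on $[-1,1]^d$ and to $\|z\|^\alpha$ for large $\|z\|$. The function $G_t(z)=tG(z/\lambda)$ satisfies
\[
c_*\|z\|^\alpha\le G_t(z)\le Ct+\|z\|^\alpha,\qquad
\|\nabla^kG_t(z)\|\le C_k(\lambda+\|z\|)^{\alpha-k}.
\]
Let $0\le\vartheta\le1$ be a smooth cutoff, equal to $1$ near the origin and supported in $\{\|z\|\le1/100\}$. For small $t$, the function $\varphi=\vartheta\cdot(1/4-G_t)$ takes values in $[0,1/4]$. With $x^{ij}=\big(\frac{1+i}{10},\frac{1+j}{10},\frac12,\dots,\frac12\big)$, set
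\[
H(u)=\chi(u_1+u_2)-\sum_{i,j\in\{0,1\}}(-1)^{i+j}\varphi(u-x^{ij}),\qquad S=x^{00}+[-\lambda,\lambda]^d .
\]

The function $H$ integrates to zero in $u_1$ and also in $u_2$, so its univariate marginals vanish. On the ball of radius $1/100$ around $x^{00}$, in the coordinate $z=u-x^{00}$, we have $H=(1-\vartheta)/4+\vartheta G_t\in[G_t,1/4]$. On the other three balls, $1/4\le H\le3/4$. Elsewhere $H=\chi(u_1+u_2)$. This gives the range of $H$, property (ii), and, for $v\le1$,
\[
|\{|H|\le v\}|\le C(v+v^{d/\alpha})\le Cv^\kappa .
\]
Finally, split $\vartheta G_t$ by a smooth dyadic partition of unity into pieces on which $\lambda+\|z\|\asymp2^{-i}$. By the derivative bounds and scaling, the $i$th piece has $W_q^r$ norm at most $C2^{-i(\alpha+d/q-r)}$. These bounds are summable by \eqref{eq:range}, which proves (i). \qed

\subsection{Proof of Proposition~\ref{prop:examples} (Examples)}\label{app:examples}

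\paragraph{Part (a).}
For $h\ge1/2$, take $P=0$. Otherwise choose cubes of side $2h$ in $[0,1]^d$, with bounded overlap, such that each $(h,1)$-fine box lies in one of them. On each such cube $S$, the Bramble--Hilbert inequality for integer or fractional $r$ \citep{dupont} states that
\[
\inf_P\|c-P\|_{L^q(S)}\le Ch^r|c|_{W_q^r(S)} .
\]
Use the same polynomial for all boxes assigned to $S$, and sum the $q$th powers.

\paragraph{Part (b).}
We first show that each of these densities satisfies
\begin{equation}\label{eq:deriv}
\int|\partial_j^\ell c(u)|\,du_{-j}\le C\varrho(u_j)^{-\ell}.
\end{equation}
The left side is the total variation norm of the $\ell$th derivative, with respect to $u_j$, of the conditional law of the other coordinates. It does not change when those coordinates are transformed. Let $z$ be the normal or Student quantile of $u_j$.

In the Gaussian case, the conditional law is normal with fixed covariance and a mean linear in $z$. Its derivatives in $z$ have bounded norm. Mills' ratio gives $|d^iz/du_j^i|\le C\varrho(u_j)^{-i}$, and the chain rule gives \eqref{eq:deriv}.

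In the Student case with $\nu$ degrees of freedom, the conditional law is a fixed Student law with location linear in $z$ and scale proportional to $(\nu+z^2)^{1/2}$. Its $i$th derivative in $z$ has norm at most $C(1+|z|)^{-i}$. The polynomial tails give $|d^iz/du_j^i|\le C(1+|z|)\varrho(u_j)^{-i}$, and the chain rule applies again.

The Clayton density is proportional to $\Sigma^{-d-1/\theta}\prod_iu_i^{-\theta-1}$, where $\Sigma=\sum_iu_i^{-\theta}-d+1\ge u_j^{-\theta}$. Differentiation gives $|\partial_j^\ell c|\le Cu_j^{-\ell}c$, which implies \eqref{eq:deriv}.

Now take a family of $(h,B)$-fine boxes with disjoint interiors. Since $\omega_{1,B}\le1$, we may assume $h\le1/4$. The boxes with $\varrho(I_j)\le(2h)^B$ for some $j$ have total copula mass at most $2d(2h)^B$, and on them we take $P=0$.

On any other box, $|I_j|\le\varrho(I_j)/2$, and so $|I_j|\le2h\varrho(u_j)^{1-1/B}$ for all $u_j\in I_j$. The univariate $L^2(I_j)$ projections onto polynomials are uniformly bounded on $L^1(I_j)$. Applying them in turn and using Taylor's formula gives
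\[
\inf_P\|c-P\|_{L^1(R)}\le C\sum_j|I_j|^\ell\,\|\partial_j^\ell c\|_{L^1(R)} .
\]
By \eqref{eq:deriv}, the sum over these boxes is at most $Ch^\ell\int_0^1\varrho(u)^{-\ell/B}du\le Ch^\ell$, because $B>\ell$.

\paragraph{Part (c).}
The bin containing $x$ has length at most $C(1+|x|)^{1+1/B}/M$, and the bins cover $\{|x|\le M^B-1\}$. Taylor's formula gives the claim for compact support.

For sub-exponential tails, use Taylor polynomials on the bins that meet $[-T,T]$ and zero elsewhere, where $T$ is a large multiple of $\log M$. The error is at most $M^{-s'}$ times a power of $\log M$.

For normal and Student densities, Taylor's formula gives
\[
\beta(f,M)\le CM^{-\ell}\int(1+|x|)^{\ell+\ell/B}|f^{(\ell)}(x)|\,dx+\int_{|x|>M^B-1}f .
\]
This is $O(M^{-\ell})$, since $|f^{(k)}(x)|\le C(1+|x|)^{-2-k}$ for $k\le\ell$, and $B>\ell$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

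Part (a) is Theorem~\ref{thm:rate} with $\kappa=0$. For (b), Proposition~\ref{prop:examples} gives condition (2), and it gives condition (3) with $s=r/d<2$. The upper bound of Theorem~\ref{thm:rate} then applies. Part (c) is Step 4 of Appendix~\ref{app:lower} with $q=2$ and uniform marginals, since that construction requires only \eqref{eq:range}. \qed

\end{document}
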